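# A sharp threshold for eigenvector recycling in the deflated conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflated conjugate gradient algorithm of Saad, Yeung, Erhel, and Guyomarc'h solves a sequence of systems with one positive definite matrix of order $n$. It updates $k$ approximate eigenvectors from the first $l$ search directions of each solve. We give a convergence theory for this update in exact arithmetic. For Gaussian right-hand sides and a spectrum with $k$ fixed simple eigenvalues below a densely filled interval, there is a sharp threshold at $l=c_*\log n$, with $c_*$ explicit. If $l\sim c\log n$ and $c>c_*$, one system yields an asymptotically optimal effective condition number. If $c<c_*$, then, apart from $k-1$ values of $c$, at least $n^{1-o(1)}$ systems are needed. When $l$ is too small to resolve any of the $k$ eigenvalues and rough initial eigenvectors are given, we find the exact exponent of the number of systems. We then remove the threshold by changing the vectors that are collected. For every positive definite matrix and every sequence of right-hand sides, the modified algorithm solves all but $k/\delta$ systems within the Chebyshev iteration bound of exact deflation, up to a factor $1+O(\delta)$ and logarithmic terms. It stores $O(k+\delta^{-3/2})$ vectors.

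**Key words.** conjugate gradient, deflation, subspace recycling, harmonic Ritz values, multiple right-hand sides

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

Deflation accelerates the conjugate gradient (CG) algorithm by removing a few small eigenvalues [10]. When many systems share a matrix, one may hope to obtain the required eigenvectors from the solves themselves. Saad, Yeung, Erhel, and Guyomarc'h [13] proposed to append the first $l$ search directions of each solve to the current deflation space, and to reduce the result to dimension $k$ by Morgan's harmonic projection [9]. Their scheme is still in use [4, 11], and later recycling methods follow the same pattern [12, 15, 17].

The scheme rests on the expectation that the space improves from one system to the next, and that little is lost by keeping only $k$ vectors. In [13] this expectation is supported by experiments, and a criterion for ending the updates is left as an open problem. Analyses such as [5, 7] describe deflation with a *given* inexact space. They do not say whether recycling produces a good one. Stathopoulos and Orginos [16] observed that related updates can stagnate. We are not aware of an earlier convergence theory for the update of [13].

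In the first part of this paper we develop such a theory for Gaussian right-hand sides. The recycled eigenvalues always converge (section 4). If $l$ is large enough, only $O(k)$ systems in expectation have an effective condition number above twice the optimal one, and a simple test tells when to stop updating (section 3).

Our main result concerns $k$ fixed simple eigenvalues below a densely filled interval (section 5). As $l/\log n$ falls below an explicit constant, the number of systems needed for optimal deflation jumps from one to at least $n^{1-o(1)}$, with finitely many limits of $l/\log n$ left aside. The cause is deflation itself. A partly deflated eigenvalue moves toward the rest of the spectrum, where the next Krylov subspace can hardly detect it. When no small eigenvalue is resolved in $l$ steps and rough eigenvectors are supplied, we prove upper and lower bounds with the same exponent. That exponent is not improved by keeping all the collected directions.

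The factor $\log n$ is familiar from the Lanczos algorithm with a random start [8], and is unavoidable for general eigenvector algorithms [14]. Those results put the cost of one well-separated eigenvector at order $\log n$ products with the matrix. They give no indication that runs which are too short by a constant factor must be repeated almost $n$ times. Bresch and Melnyk [1] prove linear convergence of a stochastic Rayleigh–Ritz iteration for a leading eigenvector, and our bound (4.2) is of the same kind.

In the second part (section 6) we modify the algorithm so that it works for arbitrary, possibly dependent, right-hand sides and for every spectrum. We collect a few differences of smoothed iterates [18] from the whole solve. Sampling iterates to build a deflation space was proposed and tested by Iwashita et al. [6]. Other ways of compressing a long Lanczos run appear in [2, 16]. What we add is a bound on the number of slowly converging systems that is independent of the matrix and of the length of the sequence.

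## 2. The recycling algorithm

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_i$. Fix $1\le k<n$ and put
$$a=\lambda_{k+1},\qquad \kappa=\lambda_n/\lambda_1,\qquad \kappa_k=\lambda_n/a .$$
Arithmetic is exact and logarithms are natural.

For a subspace $\mathcal W$ with basis $W$, let $H=I-W(W^TAW)^{-1}(AW)^T$ and $B=H^TAH=AH$. Deflated-CG for $Ax=b$ starts from $x_0=W(W^TAW)^{-1}W^Tb$, $r_0=H^Tb$, $p_0=Hr_0$, and iterates
$$\alpha_j=\frac{\|r_j\|^2}{p_j^TAp_j},\quad x_{j+1}=x_j+\alpha_jp_j,\quad r_{j+1}=r_j-\alpha_jAp_j,\quad p_{j+1}=Hr_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\,p_j .$$
We use the following facts from [13, sections 3 and 4]. There is no breakdown before the residual vanishes. The residuals are mutually orthogonal. The directions are $A$-orthogonal to each other and to $\mathcal W$. Finally, $r_j=P_j(B)r_0$, where $P_j$ has degree $j$ and $P_j(0)=1$.

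The *harmonic Ritz pairs* $(\theta,Zy)$ of a subspace with basis $Z$ are defined by $(AZ)^TAZy=\theta Z^TAZy$. The following is Algorithm 5.3 of [13], where $\mathcal W_1=\{0\}$.

**ALGORITHM 2.1.** Recycling.

1. Choose $l\ge1$ and a subspace $\mathcal W_1$ of dimension at most $k$.
2. For $s=1,2,\dots$, Do:
3. &emsp;Solve $Ax=b^{(s)}$ by Deflated-CG with $\mathcal W_s$, taking at least $l$ steps unless the residual vanishes. Let $\mathcal P_s$ be the span of the first $l$ directions.
4. &emsp;Let $\mathcal W_{s+1}$ be the span of the $k$ lowest harmonic Ritz vectors of $\mathcal W_s+\mathcal P_s$ (all of them if there are fewer than $k$).
5. EndDo

Let $\mu_s$ be the smallest nonzero eigenvalue of $B$ for system $s$. We call $\lambda_n/\mu_s$ the *effective condition number*.

For a subspace $\mathcal V$, let $\Pi_{\mathcal V}$ be its orthogonal projector. Its Ritz values $\theta_1(\mathcal V)\le\theta_2(\mathcal V)\le\cdots$ are the eigenvalues of the compression of $A$ to $\mathcal V$. Set
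$$\mathcal U_s=A^{1/2}\mathcal W_s,\qquad \mathcal K_s=A^{1/2}\mathcal P_s,\qquad h_s=\theta_1(\mathcal K_s),$$
and let $C_s$ be the compression of $A$ to $\mathcal U_s^\perp$. We omit $s$ when it is fixed.

**LEMMA 2.2.** *The space $\mathcal U_{s+1}$ is spanned by the $k$ lowest Ritz vectors of the orthogonal sum $\mathcal U_s\oplus\mathcal K_s$. The nonzero eigenvalues of $B$ are the eigenvalues of $C$, and*
$$\mathcal K=\operatorname{span}\{z,Cz,\dots,C^{l-1}z\},\qquad z=C(I-\Pi_{\mathcal U})A^{-1/2}b .$$

*Proof.* The harmonic problem for $Z$ is the Ritz problem for $A^{1/2}Z$, which gives the first claim. With $Q=I-\Pi_{\mathcal U}$ we have $H=A^{-1/2}QA^{1/2}$. Hence $B=A^{1/2}QA^{1/2}$ has the same nonzero eigenvalues as $QAQ$. The recurrence shows that $\mathcal P$ is spanned by $HB^jr_0$, $j<l$, and $A^{1/2}HB^jr_0=(QAQ)^{j+1}A^{-1/2}b$. ∎

By interlacing, each $\theta_i(\mathcal U_s)$ is nonincreasing in $s$, and $\lambda_1\le\mu_s\le a$. Thus $\kappa_k$ is the best effective condition number that $k$ vectors can give.

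We shall also use the standard inequality
$$\sum_{i\le m}\big(\theta_i(\mathcal U)-\lambda_i\big)\ge(\lambda_{m+1}-\lambda_m)\sum_{i\le m}\operatorname{dist}(v_i,\mathcal U)^2,\qquad 1\le m\le\dim\mathcal U. \tag{2.1}$$
To see it, let $w_i$ be the squared norm of the projection of $v_i$ onto the span of the $m$ lowest Ritz vectors. Then $\sum_iw_i=m$, and the left side equals $\sum_{i>m}w_i\lambda_i-\sum_{i\le m}(1-w_i)\lambda_i$.

The probabilistic results use the following hypothesis.

**(G)** *Conditionally on the past, including $\mathcal W_s$, the vector $b^{(s)}$ is centered Gaussian, with a covariance matrix of condition number at most $\chi$.*

We write $\omega=\chi\kappa^2$.

**LEMMA 2.3.** *Under* (G), *conditionally on the past and after a scaling that does not change $\mathcal K$, the vector $z$ is centered Gaussian on $\mathcal U^\perp$ with covariance between $I$ and $\omega I$. For a unit vector $y\in\mathcal U^\perp$ determined by the past and any $\eta>0$,*
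$$\mathbb P\big((y^Tz)^2<\eta^2\|z\|^2/(n\omega)\big)\le\eta. \tag{2.2}$$

*Proof.* Scale $b$ so that its covariance lies between $I$ and $\chi I$. The compression of $A^{-1}$ to $\mathcal U^\perp$ lies between $C^{-1}$ and $\lambda_1^{-1}I$. The covariance of $z$ therefore lies between $C\succeq\lambda_1I$ and $\chi\lambda_n^2\lambda_1^{-1}I$.

After rescaling, write $z=\Sigma^{1/2}\zeta$ with $I\preceq\Sigma\preceq\omega I$ and $\zeta$ standard Gaussian. Then $\sqrt\omega\,|y^Tz|/\|z\|$ is at least the modulus of the component of $\zeta/\|\zeta\|$ along $\Sigma^{1/2}y$. A coordinate of a uniform unit vector in dimension at most $n$ has modulus below $x$ with probability at most $x\sqrt n$. ∎

## 3. Convergence with many stored directions

We begin with a deterministic inequality. It says that, below $a$, the collected spaces behave as if they were mutually orthogonal, even though most of their vectors are discarded.

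**THEOREM 3.1.** *In Algorithm 2.1, let each $\mathcal P_s$ be any subspace that is $A$-orthogonal to $\mathcal W_s$. Then, for every $t\le a$,*
$$\sum_{s\ge1}\sum_j\big(t-\theta_j(\mathcal K_s)\big)_+\le\sum_{i\le k}(t-\lambda_i)_+ . \tag{3.1}$$
*In particular, for $0<\delta<1$, at most $k/\delta$ indices $s$ satisfy $h_s\le(1-\delta)a$.*

*Proof.* By Ky Fan's principle,
$$F(\mathcal V):=\sum_i\big(t-\theta_i(\mathcal V)\big)_+=\max_{\mathcal X\subset\mathcal V}\operatorname{tr}\big(\Pi_{\mathcal X}(tI-A)\big),$$
where $\mathcal X$ ranges over subspaces. So $F$ is monotone, and it is superadditive on orthogonal sums. Every Ritz value discarded in line 4 is at least $\lambda_{k+1}\ge t$. Therefore
$$F(\mathcal U_{s+1})=F(\mathcal U_s\oplus\mathcal K_s)\ge F(\mathcal U_s)+F(\mathcal K_s).$$
Sum over $s$ and use $0\le F(\mathcal U_s)\le F(\mathbf R^n)$. The last claim follows by taking $t=a$. ∎

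Equality holds in (3.1) when $\mathcal W_1=\{0\}$ and $b^{(s)}=v_s$ for $s\le k$.

If $l$ is large, a small $\mu_s$ is likely to produce a small $h_s$. This gives a convergence theorem that needs no spectral gap. It also gives a test for ending the updates, based on the product $\Theta_s=\prod_{i\le k}\theta_i(\mathcal U_s)$ of the retained harmonic Ritz values.

**THEOREM 3.2.** *Assume* (G). *Let $0<\delta<1/2$, $0<\eta<1$, and*
$$l\ge1+\sqrt{\kappa_k/\delta}\,\log\!\big(2\eta^{-1}\sqrt{n\omega\kappa_k/\delta}\big). \tag{3.2}$$

(i) *The expected number of indices $s$ with $\mu_s\le(1-2\delta)a$ is at most $k/(\delta(1-\eta))$.*

(ii) *Number the systems from the first one with $\dim\mathcal W_s=k$, and let $\tau$ be the first index with $\Theta_{\tau+1}>(1-\delta)\Theta_\tau$. Then $\tau\le\nu:=1+k\delta^{-1}\log\kappa$, and $\mu_\tau>(1-2\delta)a$ with probability at least $1-\nu\eta$.*

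*Proof.* Condition on the past and suppose that $\mu\le(1-2\delta)a$. Let $y$ be a unit eigenvector of $C$ for $\mu$. Put $t=(1-\delta)a$, and let $p$ be the Chebyshev polynomial of degree $l-1$ with maximum modulus one on $[t,\lambda_n]$. Since $\operatorname{arccosh}(1+2x)\ge\sqrt x$ on $[0,1]$,
$$|p(\mu)|\ge\tfrac12e^{(l-1)\sqrt{\delta/\kappa_k}}\ge\eta^{-1}\sqrt{n\omega\kappa_k/\delta}.$$
As in the usual analysis of a random start [8],
$$(p(C)z)^T(C-tI)\,p(C)z\le\lambda_n\|z\|^2-\delta a\,p(\mu)^2(y^Tz)^2 .$$
By (2.2), the right side is nonpositive with probability at least $1-\eta$, and then $h\le t$. Theorem 3.1 now gives (i).

For (ii), let $x$ be the lowest Ritz vector of $\mathcal K_s$. By Fischer's inequality, the compression of $A$ to $\mathcal U_s\oplus\operatorname{span}\{x\}$ has determinant at most $\Theta_sh_s$. Its largest eigenvalue is at least $a$, and the product of the others is at least $\Theta_{s+1}$. Thus $h_s\ge a\Theta_{s+1}/\Theta_s$, and so $h_\tau>t$.

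Each index before $\tau$ multiplies $\Theta_s$ by at most $e^{-\delta}$, while $\lambda_1^k\le\Theta_s\le\lambda_n^k$. Hence $\tau\le\nu$. For each $s\le\nu$, the event that $\mu_s\le(1-2\delta)a$ and $h_s>t$ has probability at most $\eta$. A union bound completes the proof. ∎

## 4. The progress made by one system

We now allow any $l\ge1$. From here through section 5, assume $a<\lambda_n$ and define
$$g(t)=\operatorname{arccosh}\frac{\lambda_n+a-2t}{\lambda_n-a}\quad(t\le a),\qquad g(t)=0\quad(t>a).$$
Let $T_j$ be the Chebyshev polynomial of degree $j$ shifted to $[a,\lambda_n]$, so that $T_j(t)=\cosh(jg(t))$ for $t\le a$.

### 4.1. Guaranteed progress

When $\dim\mathcal U_s=k$, put $E_s=\sum_{i\le k}(\theta_i(\mathcal U_s)-\lambda_i)$ and write
$$A=\begin{pmatrix}M&R^T\\R&C\end{pmatrix}\quad\text{on }\mathcal U\oplus\mathcal U^\perp .$$
For a unit vector $x\perp\mathcal U$, let $\theta_*(x)$ be the largest Ritz value of $\mathcal U\oplus\operatorname{span}\{x\}$.

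**LEMMA 4.1.** *For every unit vector $x\in\mathcal K_s$,*
$$E_s-E_{s+1}\ge\theta_*(x)-x^TAx\ge\|R^Tx\|^2/\lambda_n . \tag{4.1}$$
*The second inequality holds for every unit vector $x\perp\mathcal U_s$.*

*Proof.* The $k$ lowest Ritz values of $\mathcal U\oplus\operatorname{span}\{x\}$ sum to $\operatorname{tr}M+x^TAx-\theta_*$. Enlarging the space to $\mathcal U\oplus\mathcal K$ can only lower them, which proves the first inequality.

The form $\theta_*I-A$ is positive semidefinite on $\mathcal U\oplus\operatorname{span}\{x\}$. For a unit vector $u\in\mathcal U$ it follows that $(u^TR^Tx)^2\le(\theta_*-u^TMu)(\theta_*-x^TAx)$. The first factor is at most $\lambda_n$. ∎

**PROPOSITION 4.2.** *Under* (G), *for every $l\ge1$ and every $\mathcal W_1$, we have $E_s\to0$ almost surely. If $\lambda_k<a$, then $\mathcal W_s\to\operatorname{span}\{v_1,\dots,v_k\}$ almost surely.*

*Proof.* Almost surely the dimension reaches $k$ after at most $k$ systems. Let $f(\mathcal U)$ be the average of $\theta_*(x)-x^TAx$ over the unit sphere of $\mathcal U^\perp$. This is a continuous function on the compact set of $k$-dimensional subspaces.

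If $f(\mathcal U)=0$, then $R=0$ by (4.1), and $x^TAx=\theta_*(x)\ge\theta_k(\mathcal U)$ for every unit $x\perp\mathcal U$. The Ritz values of such a space are $\lambda_1,\dots,\lambda_k$.

By Lemma 2.3, the density of $z/\|z\|$ with respect to the uniform distribution is at least $\omega^{-n/2}$. Thus (4.1) implies $\sum_sf(\mathcal U_s)<\infty$ almost surely. Every limit point of $\mathcal U_s$ is then a zero of $f$, so $E_s\to0$. The last claim follows from (2.1). ∎

**THEOREM 4.3.** *Assume* (G), *$\dim\mathcal W_1=k$, and $\theta_k(\mathcal U_1)\le a-\gamma$ with $\gamma>0$. Put $c_0=2\gamma/(\pi\omega\lambda_n)$. Then*
$$\mathbb E\,E_s\le(1-c_0/n)^{s-1}E_1, \tag{4.2}$$
*and, for every $t<a$,*
$$\mathbb E\,\#\{s:\mu_s\le t\}\le\frac{ka}{c_0(a-t)}\Big(k+4n\,e^{-2(l-1)g(t)}\Big). \tag{4.3}$$

*Proof.* The Ritz values never increase, so $aI-M\succeq\gamma I$ for every system. The matrix $aI-A$ has at most $k$ positive eigenvalues. Its Schur complement is therefore negative semidefinite:
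$$aI-C\preceq R(aI-M)^{-1}R^T. \tag{4.4}$$
Replace the block $aI-C$ of $aI-A$ by the right side of (4.4). The resulting matrix is positive semidefinite and dominates $aI-A$, so its trace is at least $\sum_{i\le k}(a-\lambda_i)$. This gives the first of the following bounds of Kato–Temple type:
$$\|R\|_F^2\ge\gamma E_s,\qquad \|R^Ty\|^2\ge\gamma(a-\mu). \tag{4.5}$$
The second is (4.4) applied to a unit eigenvector $y$ of $C$ for $\mu$.

Let $p$ have degree less than $l$, with $p(C)\ne0$. Put $Y=\|p(C)z\|^2$, and let $X_i$ be the coordinates of $R^Tp(C)z$. They are centered Gaussian, so the Cauchy–Schwarz inequality gives
$$\mathbb E\frac{X_i^2}{Y}\ge\frac{(\mathbb E|X_i|)^2}{\mathbb EY}=\frac2\pi\,\frac{\mathbb EX_i^2}{\mathbb EY}.$$
Apply (4.1) to $x=p(C)z/\sqrt Y$ and use Lemma 2.3. We obtain
$$\mathbb E[E_s-E_{s+1}\mid\text{past}]\ge\frac{2}{\pi\omega\lambda_n}\,\frac{\|p(C)R\|_F^2}{\operatorname{tr}p(C)^2}. \tag{4.6}$$
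The choice $p=1$ proves (4.2).

If $\mu\le t$, choose $p=T_{l-1}$. At most $k$ eigenvalues of $C$ lie below $a$, so $\operatorname{tr}p(C)^2\le n+kp(\mu)^2$. By (4.5), $\|p(C)R\|_F^2\ge p(\mu)^2\gamma(a-t)$. Since $p(\mu)\ge\frac12e^{(l-1)g(t)}$, the right side of (4.6) is at least
$$\frac{c_0(a-t)}{k+4ne^{-2(l-1)g(t)}}.$$
The total decrease of $E_s$ is at most $E_1\le ka$, which proves (4.3). ∎

### 4.2. A limit on the progress

Divide $[a,\lambda_n]$ into $4l^2$ closed intervals of equal length. Suppose that, for an integer $D\ge64\log n$,
$$\text{each of these intervals contains at least }2D\text{ eigenvalues of }A. \tag{4.7}$$
This implies $4l^2\le n$. Put $\xi=128\,\omega l\log n/D$.

**LEMMA 4.4.** *Assume* (G), (4.7), *and $\dim\mathcal U\le D$. Let $x\in\mathcal U^\perp$ be determined by the past. With conditional probability at least $1-2n^{-3}$,*
$$\|\Pi_{\mathcal K}x\|^2\le\xi\max_{j<l}\|T_j(C)x\|^2\le\xi e^{2lg(\mu)}\|x\|^2 .$$

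*Proof.* By interlacing, $C$ has at least $D$ eigenvalues in each interval. The squared norm of the projection of $z$ onto the corresponding eigenvectors stochastically dominates a chi-squared variable with $D$ degrees of freedom. It is thus at least $D/2$, except with probability $e^{-D/16}\le n^{-4}$. Also, for each $j<l$, the Gaussian tail bound gives
$$(x^TT_j(C)z)^2\le8\omega\log n\,\|T_j(C)x\|^2,$$
except with probability $2n^{-4}$. The total failure probability is at most $(4l^2+2l)n^{-4}\le2n^{-3}$. Assume that all these bounds hold.

Let $p=\sum_{j<l}c_jT_j$ be any polynomial with maximum modulus one on $[a,\lambda_n]$. Markov's inequality gives $|p'|\le2l^2/(\lambda_n-a)$ there. So $|p|\ge1/2$ on one of the intervals, and $\|p(C)z\|^2\ge D/8$. By Chebyshev orthogonality $\sum c_j^2\le2$, whence
$$(x^Tp(C)z)^2\le16\,\omega l\log n\,\max_{j<l}\|T_j(C)x\|^2 .$$
Now $\|\Pi_{\mathcal K}x\|^2$ is the maximum of $(x^Tp(C)z)^2/\|p(C)z\|^2$ over such $p$. This proves the first inequality. The second holds because the spectrum of $C$ lies in $[\mu,\lambda_n]$. ∎

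By a *truncation rule* we mean any choice of a subspace $\mathcal W_{s+1}\subset\mathcal W_s+\mathcal P_s$, in place of line 4, made before $b^{(s+1)}$ is drawn. A rule may use full knowledge of $A$, and it may keep everything.

Let $\sigma_{i,s}=\operatorname{dist}(v_i,\mathcal U_s)$. This is the sine of the angle between $v_i$ and $\mathcal W_s$ in the $A$-inner product.

**THEOREM 4.5.** *Assume* (G) *and* (4.7). *Let $\nu\le n$, and use any truncation rule with $\dim\mathcal W_s\le D$ for $s\le\nu+1$. With probability at least $1-2/n$, for all $s\le\nu$ and $i\le k$,*
$$\mu_{s+1}\le\mu_s+2\lambda_n\xi e^{2lg(\mu_s)}, \tag{4.8}$$
$$\sigma_{i,s+1}^2\ge\big(1-\xi e^{2lg(\mu_s)}\big)\sigma_{i,s}^2 . \tag{4.9}$$

*Proof.* Let $Cy=\lambda y$ with $\|y\|=1$, and put $x=\Pi_{\mathcal K}y$. The vector $y-x$ is orthogonal to $\mathcal U_s\oplus\mathcal K_s$, and hence to $\mathcal U_{s+1}$. Therefore
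$$(\mu_{s+1}-\lambda)(1-\|x\|^2)\le(y-x)^T(C-\lambda I)(y-x)=x^T(C-\lambda I)x\le\lambda_n\|x\|^2 .$$
Since $\mu_{s+1}-\lambda\le\lambda_n$, we get
$$\mu_{s+1}\le\lambda+2\lambda_n\|\Pi_{\mathcal K}y\|^2 . \tag{4.10}$$
Take $\lambda=\mu_s$ and apply Lemma 4.4 to obtain (4.8).

For $x_i=(I-\Pi_{\mathcal U_s})v_i$ we have $\sigma_{i,s}=\|x_i\|$ and $\sigma_{i,s+1}^2\ge\|x_i\|^2-\|\Pi_{\mathcal K}x_i\|^2$. Lemma 4.4 then gives (4.9). The lemma has been used at most $(k+1)\nu\le n^2$ times. ∎

The factor $e^{2lg(\mu_s)}$ involves the smallest eigenvalue of the *deflated* matrix. Each gain in $\mu_s$ therefore tightens the limit on the next one.

## 5. The threshold

Consider a sequence of matrices with $n\to\infty$, under the following hypothesis.

**(S)** *The numbers $k$, $\chi$, and $\lambda_1<\dots<\lambda_k<a<\lambda_n$ do not depend on $n$. Every subinterval of $[a,\lambda_n]$ of length $(\log n)^{-3}$ contains at least $n^{1-o(1)}$ eigenvalues, uniformly. Finally, $l\ge k$ and $l/\log n\to c\in[0,\infty)$.*

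Equally spaced eigenvalues in $[a,\lambda_n]$ satisfy the density condition. A fixed $l$ corresponds to $c=0$. Define
$$\psi(t)=1-2c\,g(t),\qquad c_*=\frac1{2g(\lambda_k)} .$$
The function $\psi$ is continuous and nondecreasing, and $\psi(a)=1$. Under (S), condition (4.7) holds for large $n$ with $D=n^{1-o(1)}$. Consequently, for fixed $t$,
$$\xi e^{2lg(t)}=n^{-\psi(t)+o(1)} . \tag{5.1}$$
We say "with high probability" when the probability tends to one.

**LEMMA 5.1.** *Assume* (G) *and* (S), *and use any truncation rule. Fix $s_0$, $\eta>0$, $t_1<t<a$, and $t_-$ with $\psi(t_-)>0$. Suppose that, with high probability, $\mu_{s_0}\le t_1$ and $\mu_s\ge t_-$ for all $s\ge s_0$. Then, with high probability, $\mu_s\le t$ for all $s_0\le s\le n^{\psi(t)-\eta}$.*

*Proof.* Choose $t_0\in(t_1,t)$ with $\psi(t_0)>\psi(t)-\eta$. In the stated range the dimension is at most $k+ln^{1-\eta}\le D$, so Theorem 4.5 applies.

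By (4.8) and (5.1), every increment $\mu_{s+1}-\mu_s$ with $s\ge s_0$ is at most $n^{-\psi(t_-)+o(1)}=o(1)$. An increment that starts above $t_0$ is at most $n^{-\psi(t_0)+o(1)}$. Counting from the last index up to $s$ at which $\mu\le t_0$, we find
$$\mu_s\le t_0+o(1)+s\,n^{-\psi(t_0)+o(1)}=t_0+o(1).\qquad∎$$

**THEOREM 5.2.** *Assume* (G) *and* (S), *and run Algorithm 2.1 from $\mathcal W_1=\{0\}$. Fix $\eta>0$.*

(i) *If $c>c_*$, then with high probability $\mu_s\ge a-\eta$ for all $s\ge2$. Moreover, with high probability, $\sigma_{i,s}\ge(1-\eta)\sigma_{i,2}$ for all $i\le k$ and $2\le s\le n^{1-\eta}$.*

(ii) *Suppose that $c<c_*$ and that $\psi(\lambda_i)\ne0$ for $i<k$. Let $j\le k$ be the first index with $\psi(\lambda_j)>0$. Then, for each $t\in(\lambda_j,a)$, with high probability*
$$\lambda_j-\eta\le\mu_s\le t\qquad\text{for all }2\le s\le n^{\psi(t)-\eta}.$$

*Proof.* Let $m$ be the number of indices $i\le k$ with $\psi(\lambda_i)<0$. Thus $m=k$ in (i) and $m=j-1$ in (ii).

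For the first system, $C=A$. For $i\le m$ consider the polynomial of degree $l-1$
$$f_i(x)=T_{l-k}(x)\prod_{i'\le k,\ i'\ne i}(x-\lambda_{i'}).$$
It vanishes at the other small eigenvalues and is $O(1)$ on $[a,\lambda_n]$, while $|f_i(\lambda_i)|=n^{cg(\lambda_i)+o(1)}$. By (2.2), with high probability $\|z\|\le\sqrt n\log n\,|v_i^Tz|$ for all $i\le m$. The tangent of the angle between $f_i(A)z\in\mathcal K_1$ and $v_i$ is then at most $n^{\psi(\lambda_i)/2+o(1)}=o(1)$.

The min-max principle gives $\theta_i(\mathcal U_2)\le\lambda_i+o(1)$ for $i\le m$. By monotonicity this holds for all $\mathcal U_s$, $s\ge2$. By (2.1), $\sigma_{i,s}=o(1)$ for $i\le m$, uniformly in $s\ge2$. A unit vector $y\perp\mathcal U_s$ satisfies $|v_i^Ty|\le\sigma_{i,s}$. Hence
$$\mu_s\ge\lambda_{m+1}-o(1)\qquad\text{uniformly in }s\ge2. \tag{5.2}$$
For $m=0$ this is trivial.

In case (i), (5.2) is the first claim. It also gives $g(\mu_s)=o(1)$, so the factor in (4.9) is at least $1-n^{-1+o(1)}$. The product of $n^{1-\eta}$ such factors tends to one, which proves the second claim.

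In case (ii), (5.2) is the lower bound. Apply the first inequality of Lemma 4.4 to $v_j$ in the first system. With high probability,
$$\|\Pi_{\mathcal K_1}v_j\|^2\le\xi e^{2lg(\lambda_j)}=o(1).$$
By (4.10), $\mu_2\le\lambda_j+o(1)$. Now use Lemma 5.1 with $s_0=2$, any $t_1\in(\lambda_j,t)$, and $t_-$ slightly below $\lambda_j$. ∎

Above the threshold, the first system does all that is needed, and the next $n^{1-\eta}$ systems hardly improve the eigenvectors. Below it, taking $t$ near $\lambda_j$ shows that the effective condition number stays near $\lambda_n/\lambda_j$ for a number of systems that is a power of $n$. Taking $t$ near $a$ shows that at least $n^{1-o(1)}$ systems are needed to reach $(1+o(1))\kappa_k$. In particular, the factor $\log n$ in (3.2) is necessary.

If rough approximations of the eigenvectors are supplied, the bounds of section 4 have the same exponent.

**THEOREM 5.3.** *Assume* (G), (S), *and $\psi(\lambda_1)>0$. Suppose that $\dim\mathcal W_1=k$, $\theta_k(\mathcal U_1)\le a-\gamma$, and $\mu_1\le t_1<a$, where $\gamma>0$ and $t_1$ do not depend on $n$. Fix $t\in(t_1,a)$. For Algorithm 2.1, in probability,*
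$$\frac{\log\min\{s:\mu_s>t\}}{\log n}\to1-2c\,g(t),\qquad \frac{\log\#\{s:\mu_s\le t\}}{\log n}\to1-2c\,g(t).$$
*For any other truncation rule and any $\eta>0$, both ratios are at least $1-2c\,g(t)-\eta$ with high probability.*

*Proof.* Lemma 5.1, with $s_0=1$ and $t_-=\lambda_1$, gives the lower bounds for every rule. By (4.3), the expected number of indices with $\mu_s\le t$ is at most $n^{\psi(t)+o(1)}$. Markov's inequality gives the upper bound for this number. The first index with $\mu_s>t$ exceeds it by at most one. ∎

An admissible initial space is spanned by $v_1,\dots,v_{k-1}$ and $\lambda_k^{-1/2}v_k+a^{-1/2}v_{k+1}$. It has $\theta_k(\mathcal U_1)=\mu_1=(\lambda_k+a)/2$.

In the setting of Theorem 5.3, truncation to $k$ harmonic Ritz vectors thus has the same exponent as no truncation at all. To improve the algorithm one has to change $\mathcal P_s$.

## 6. Systems with arbitrary dependent right-hand sides

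We now drop (G) and (S). In view of Theorem 3.1, it is enough to collect one vector from each solve, provided that its harmonic Ritz value is small whenever the solve is slow.

Consider one solve with $r_0\ne0$. Let $0<\varepsilon<1$, and stop at the first $N$ with $\|r_N\|\le\varepsilon\|r_0\|$. Let $\hat h$ be the smallest harmonic Ritz value of $\operatorname{span}\{p_0,\dots,p_{N-1}\}$.

**LEMMA 6.1.** *If $K>1$ and $\hat h\ge\lambda_n/K$, then*
$$N\le2+\tfrac12\sqrt K\,\log\frac{2K(N+1)^{3/2}}{\varepsilon}. \tag{6.1}$$

*Proof.* We may assume $N>2$. Let $S$ be the compression of $B$ to $\mathcal V=\operatorname{span}\{r_0,\dots,r_{N-1}\}$. The map $H$ takes $\mathcal V$ bijectively onto the span of the directions. For $x\in\mathcal V$ write $w=Hx=\sum_{j<N}c_j\alpha_jp_j$, and set $c_{-1}=0$. Then $w^TAw=x^TSx$, so $S$ is positive definite. Moreover,
$$Aw=Bx=Sx-c_{N-1}r_N,\qquad Sx=\sum_{j<N}(c_j-c_{j-1})r_j .$$
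Since $\|r_N\|<\|r_j\|$ for $j<N$, the Cauchy–Schwarz inequality gives $c_{N-1}^2\|r_N\|^2\le N\|Sx\|^2$.

Thus $\hat h\,x^TSx\le(N+1)\|Sx\|^2$ on $\mathcal V$, and $\hat h\,x^TSx\le\|Sx\|^2$ on the hyperplane $c_{N-1}=0$. It follows that the smallest eigenvalue $\rho$ of $S$ is at least $\hat h/(N+1)$, and that the others lie in $[\hat h,\lambda_n]$.

Let $p(t)$ be $1-t/\rho$ times the Chebyshev polynomial of degree $N-2$ for $[\lambda_n/K,\lambda_n]$, normalized so that $p(0)=1$. As $\deg p=N-1$,
$$\|p(B)r_0\|=\|p(S)r_0\|\le2K(N+1)e^{-2(N-2)/\sqrt K}\|r_0\| .$$
On the other hand, $p(B)r_0$ is a combination of the orthogonal vectors $r_0,\dots,r_{N-1}$ whose coefficients sum to one. Its norm is therefore at least $\varepsilon\|r_0\|/\sqrt N$. Comparing the two bounds proves (6.1). ∎

It remains to approximate $\hat h$ without storing the directions. Define
$$\phi_j=\Big(\sum_{i\le j}\|r_i\|^{-2}\Big)^{-1},\qquad 0\le j\le N,$$
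with $\phi_N=0$ if $r_N=0$. For $0\le j<N$, put
$$\Delta_j=\phi_j-\phi_{j+1},\qquad d_j=\sum_{i\le j}\frac{\alpha_i}{\phi_i}p_i,\qquad m_j=\sum_{i\le j}\frac{\alpha_i\|r_i\|^2}{\phi_i^2}.$$
The $d_j$ span the same space as the $p_j$. The $m_j$ increase, and $d_i^TAd_j=\min(m_i,m_j)$.

The smoothed residuals $\tilde r_j=\phi_j\sum_{i\le j}r_i/\|r_i\|^2$, with $\tilde r_N=0$ if $r_N=0$, satisfy $\tilde r_i^T\tilde r_j=\phi_{\max(i,j)}$. Summation by parts gives $Ad_j=(\tilde r_j-r_{j+1})/\phi_j$, and hence $\Delta_jAd_j=\tilde r_j-\tilde r_{j+1}$. These differences are orthogonal and have squared norms $\Delta_j$. For $w=\sum_jf_j\Delta_jd_j$ we therefore have
$$\|Aw\|^2=\sum_j\Delta_jf_j^2,\qquad w^TAw=\sum_{i,j}\Delta_i\Delta_jf_if_j\min(m_i,m_j). \tag{6.2}$$

Given $q>1$, group the steps into *bins* $I_e=\{j:q^e\le m_j<q^{e+1}\}$, $e\in\mathbf Z$. Each nonempty bin is a block of consecutive steps.

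**ALGORITHM 6.2.** Collection of one vector.

1. Choose $q>1$ and an integer $J\ge1$.
2. During the solve, update $d_j$ and accumulate $u_e=\sum_{j\in I_e}\Delta_jd_j$ for the current bin.
3. Whenever a nonempty bin is completed, including at the end of the solve, Do:
4. &emsp;Keep only the $J$ most recently completed vectors $u_e$.
5. &emsp;Compute the lowest harmonic Ritz pair of their span from (6.2).
6. &emsp;If its value is the smallest so far, store its vector as $w$.
7. EndDo
8. Return $\mathcal P=\operatorname{span}\{w\}$, or $\{0\}$ if $r_0=0$.

**LEMMA 6.3.** *The vector returned by Algorithm 6.2 satisfies*
$$\frac{\|Aw\|^2}{w^TAw}\le q\Big(1+\frac{4\pi^2}{(J\log q)^2}\Big)\hat h .$$

*Proof.* Put $\hat m_j=q^e$ for $j\in I_e$. For a set $\mathcal E$ of bins, let
$$\Lambda(\mathcal E)=\max_f\frac{\sum_{i,j}\Delta_i\Delta_jf_if_j\min(\hat m_i,\hat m_j)}{\sum_j\Delta_jf_j^2},$$
where $f$ is supported on those bins, and $\Lambda(\mathcal E)=0$ if they are all empty. Write $\Lambda$ for the value on all bins.

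Replacing $f$ by $|f|$, and then by its $\Delta$-weighted average on each bin, does not decrease this quotient. So some maximizer is nonnegative and constant on bins. Since $\hat m_j\le m_j\le q\hat m_j$, formula (6.2) shows that $1/\hat h\le q\Lambda$. It also shows that $\operatorname{span}\{u_e:e\in\mathcal E\}$ has a harmonic Ritz value at most $1/\Lambda(\mathcal E)$.

Let $\Lambda_J$ be the maximum of $\Lambda(\mathcal E)$ over sets of $J$ consecutive bins. The vectors of such a set are all in memory when the last of them is completed. With $L=J\log q$, it thus suffices to prove
$$\Lambda\le(1+4\pi^2/L^2)\Lambda_J. \tag{6.3}$$

The number $\min(x,y)$ is the inner product of the indicator functions of $[0,x]$ and $[0,y]$ in $L^2(0,\infty)$. An operator and its adjoint have the same norm, so
$$\Lambda(\mathcal E)=\max_G\frac{\sum_{e\in\mathcal E}\sum_{j\in I_e}\Delta_jG(\hat m_j)^2}{\int_0^\infty G'(x)^2\,dx}.$$
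Here $G$ is absolutely continuous, $G(0)=0$, and $G'$ is square integrable.

Let $G$ be a maximizer for all bins. We localize it by the IMS device from spectral theory [3]. For $\tau\in\mathbf R$ put
$$\zeta_\tau(x)=\sqrt{2/L}\,\cos\big(\pi(\log x-\tau)/L\big)\quad\text{if }|\log x-\tau|<L/2,$$
and $\zeta_\tau(x)=0$ otherwise. This function is nonzero at no more than $J$ consecutive powers of $q$. Hence
$$\sum_j\Delta_j(\zeta_\tau G)(\hat m_j)^2\le\Lambda_J\int_0^\infty\big((\zeta_\tau G)'\big)^2dx .$$
Integrate over $\tau$, using
$$\int\zeta_\tau(x)^2d\tau=1,\qquad\int\zeta_\tau(x)\zeta_\tau'(x)\,d\tau=0,\qquad\int\zeta_\tau'(x)^2d\tau=\frac{\pi^2}{L^2x^2}.$$
The result is
$$\Lambda\int G'^2\le\Lambda_J\Big(\int G'^2+\frac{\pi^2}{L^2}\int\frac{G^2}{x^2}\Big).$$
Hardy's inequality $\int G^2/x^2\le4\int G'^2$ now gives (6.3). ∎

**THEOREM 6.4.** *Let $0<\delta\le1/2$, and set*
$$q=1+\delta,\qquad J=\Big\lceil\frac{2\pi}{\sqrt\delta\,\log q}\Big\rceil,\qquad K=\frac{(1+\delta)^2}{1-\delta}\,\kappa_k .$$
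*In line 3 of Algorithm 2.1, stop each solve at the first $N$ with $\|r_N\|\le\varepsilon\|r_0\|$, and take $\mathcal P_s$ from Algorithm 6.2. Then, for every SPD matrix and every finite or infinite sequence of right-hand sides, all but at most $k/\delta$ of the systems satisfy* (6.1). *For these systems,*
$$N\le\tfrac12\sqrt K\Big(\log\frac1\varepsilon+O\big(\log(2K)+\log\log(e/\varepsilon)\big)\Big), \tag{6.4}$$
*with an absolute implied constant. The tolerance $\varepsilon\in(0,1)$ may vary with the system.*

*Proof.* Systems with $r_0=0$ take no steps. By Theorem 3.1, all but $k/\delta$ of the others have $h_s>(1-\delta)a$. For these, Lemma 6.3 gives $\hat h\ge h_s/(1+\delta)^2>\lambda_n/K$, and Lemma 6.1 gives (6.1).

Inserting $\log(N+1)\le\log(2\sqrt K)+(N+1)/(2\sqrt K)$ in (6.1) shows that $N=O(\sqrt K\log(2K/\varepsilon))$. Substituting this back into (6.1) proves (6.4). ∎

With exact eigenvectors, the Chebyshev bound has leading term $\frac12\sqrt{\kappa_k}\log(1/\varepsilon)$. Theorem 6.4 recovers this term up to a factor $1+O(\delta)$. Neither (6.4) nor the number of exceptions involves $n$, $\lambda_1$, or a spectral gap.

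## 7. Practical considerations

Algorithm 6.2 stores $J+O(1)$ vectors, where $J=O(\delta^{-3/2})$ in Theorem 6.4. It needs two vector updates per step. Each completed bin costs one eigenproblem of order at most $J$ and $O(Jn)$ further operations. The projected matrices come from the scalars in (6.2). One extra product, $Aw$, per system suffices to update $W$ and $AW$. For $J=20$ and $q=1.7$, the factor in Lemma 6.3 is below $2.3$.

The exceptional systems still obey the usual CG bound, because $\mu_s\ge\lambda_1$. The tolerance in Theorem 6.4 is relative to the projected residual $r_0$. Since $\|r_0\|\le\sqrt\kappa\,\|b\|$, a tolerance relative to $b$ is ensured by using $\varepsilon/\sqrt\kappa$.

When $\lambda_k\ll a\ll\lambda_n$, the threshold of the original algorithm is approximately $\frac14\sqrt{\kappa_k}\log n$. Theorem 4.5 is informative only when $n$ is large compared with $\chi\kappa^2$, so we make no claim about the matrices of moderate order tested in [13]. The results apply to a split preconditioner $LL^T$ after $A$ and $b$ are replaced by $L^{-1}AL^{-T}$ and $L^{-1}b$. Hypothesis (G) then refers to $L^{-1}b$.

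## 8. Conclusion

For Gaussian right-hand sides, the harmonic Ritz values recycled in [13] converge to the $k$ smallest eigenvalues. Under (S), the time needed for optimal deflation changes abruptly at $l=c_*\log n$. When $l$ satisfies (3.2), the product of the harmonic Ritz values gives a justified criterion for ending the updates. Collecting one suitable vector from each whole solve removes the dependence on $n$ and all assumptions on the right-hand sides.

Two questions are not settled here. For an empty initial space below the threshold, we have proved almost sure convergence and a lower bound on the time, but the matching upper bound of Theorem 5.3 requires $\theta_k(\mathcal U_1)\le a-\gamma$. We have also not analyzed rounding errors, which are known to affect Deflated-CG [13].
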